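\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=7in,textheight=25cm,nohead]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\ppn{\vskip 6pt \noindent}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Rs}{\mathcal{R}}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Density estimation for positive random variables\\ with no extra bumps on any power scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The density of a positive random variable $X$ is often estimated by transforming the data, smoothing, and transforming back. Yet, an estimate with the right shape on one scale may be full of spurious bumps on another. In this paper it is shown that this can be prevented on all Box--Cox scales at once, including the original and the logarithmic ones. A correction is constructed which applies to any pilot estimator. For an i.i.d.\ sample of size $n\geq16\log(32n^2/\alpha)$ from an arbitrary density, with probability at least $1-\alpha$, the corrected estimate has no more modes than the true density under every power transformation simultaneously. Its $L_1$-error is at most six times that of the pilot, plus a remainder. For fixed $\alpha$, the remainder is of order $\sqrt{m\log n/n}$ if the log-density of $\log X$ consists of $m$ concave or convex pieces. It is within a logarithmic factor of the minimax rate on H\"older classes of any order with exponential decay on the log-scale. Larger families of transformations behave very differently. If the log-normal distribution functions are admitted as transformations, any estimator with the same guarantee and $\alpha<1/2$ has $L_1$-risk at least of order $n^{-2/7}$ at the Exponential density. For a three-parameter extension of that family, the guarantee is incompatible with consistency.
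\end{abstract}

\section{Introduction}\label{sec:intro}

A nonparametric density estimate is primarily a picture, and what the analyst reads from it is where the density rises and where it falls. Given a sample $X_1,\ldots,X_n$ from the density $f_X$ of a positive random variable, that picture is notoriously hard to get right. The conventional kernel estimator is biased near 0, and it shows artificial modes wherever data are sparse \citep{Hall04}. Common remedies are asymmetric kernels \citep{Chen00} and transformations \citep{Wand91}. In the latter approach one estimates the density of $Y=T(X)$ by some $\tilde f$, and returns
\begin{equation}\label{eqn:back}
\tilde f_X(x)=\tilde f(T(x))\,T'(x).
\end{equation}
The usual candidates for $T$ are the logarithm and the other power transformations of \cite{Box64}.

\ppn \cite{GW16} pointed out the weakness of (\ref{eqn:back}): an estimate which is perfectly acceptable in the transformed domain may be unacceptable after back-transformation. They took for $\tilde f$ the local likelihood estimator of \cite{Loader96}, and observed that the resulting estimates are smooth and yet retain the important features of the data. That is arguably the property which users care about most, but it was supported by examples only. It also hides a difficulty, as bumps depend on the scale. The densities of $X$, $\sqrt X$ and $\log X$ need not have the same number of modes, and for an income or a concentration none of those scales has a special claim to be the right one. This raises the following question. \emph{Can a single accurate estimate be guaranteed to show no more bumps than the truth, on whichever scale it is drawn?}

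\ppn On one given scale, a lot is known. \cite{Donoho88} showed that the number of modes admits distribution-free lower confidence bounds, but no upper ones. The taut string, which underlies the dip test of \cite{Hartigan85}, was developed by \cite{Davies04} into an estimator with the fewest modes in a neighbourhood of the data. \cite{Dumbgen08} gave simultaneous tests for increases and decreases of a density, and \cite{Li20} constructed the histogram with the fewest bins in a multiscale confidence region. However, those estimates are step functions. Their accuracy is that of a histogram, and their simplicity is lost under a change of scale, see Section \ref{subsec:naive}. In regression, \cite{Donoho95} proved that soft thresholding is with high probability as smooth as the truth in a whole range of norms, but this does not control bumps.

\ppn In this paper the question is answered. For the Box--Cox family the answer is positive, with no assumption on the density and in finite samples. Any pilot estimator can be corrected so that, with probability $1-\alpha$, every succession of rises and falls that it shows on any power scale is also shown by the true density on that scale. The $L_1$-error is multiplied by at most six, up to an additive term which is nearly parametric when the log-density of $\log X$ has finitely many inflections. In particular, the fast rates of higher-order methods can be retained. On the other hand, the answer changes abruptly with the number of parameters in the family. Within a natural hierarchy of families which starts with that of Box and Cox, a second parameter forces a rate no better than $n^{-2/7}$ at the Exponential density, and a third one rules out consistency.

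\ppn Some ingredients of the construction are classical. Minimising the total variation of a derivative over a confidence region is an idea of \cite{Davies09}, and the total variation of the derivative of the log-density was used as a penalty by \cite{Koenker07}. The contact argument in Section \ref{subsec:contact} is the usual one for taut strings. Two further ingredients appear to be new. The first is a system of pointwise bounds, called gates, which carry evidence about the true density on all scales at once, although they are not a confidence band. The second is a way of passing through the gates which leaves the pilot untouched, except on a number of affine pieces proportional to its number of inflections.

\ppn Section \ref{sec:est} formalises the problem and describes the estimator. Section \ref{sec:prop} states and proves the main theorem. Section \ref{sec:rates} derives rates of convergence and addresses oversmoothing. Section \ref{sec:beyond} establishes the lower bounds, and Section \ref{sec:ccl} lists some open questions.

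\section{Faithful transformation density estimators}\label{sec:est}

\subsection{Transformations and bumps}\label{subsec:bumps}

Let $f$ be the density of $Y=\log X$, an arbitrary density on $\R$, and let $Y_k=\log X_k$, $k=1,\ldots,n$, be independent. For $\lambda\in\R$, let $T_\lambda(x)=(x^\lambda-1)/\lambda$, with $T_0=\log$. The density of $T_\lambda(X)$ at the point $T_\lambda(e^y)$ is
\begin{equation}\label{eqn:tilt}
f_\lambda(y)=f(y)e^{-\lambda y}.
\end{equation}
Hence it rises and falls exactly as $f_\lambda$ does. The original scale corresponds to $\lambda=1$. The same notation is used for any other density on $\R$. Errors are measured in the $L_1$-norm $\|\cdot\|_1$, which is the same on all scales. As no continuity is assumed, densities are evaluated only at their Lebesgue points.

\begin{definition}
A \emph{word} is a finite alternating sequence of signs $\omega=(\omega_1,\ldots,\omega_k)$. A function $u$ \emph{displays} $\omega$ if there are points $y_0<\dots<y_k$ with $\omega_i\{u(y_i)-u(y_{i-1})\}>0$ for all $i$. Its \emph{number of modes} $M(u)$ is one plus the supremum of the integers $j\geq0$ such that $u$ displays the word $(-,+)$ repeated $j$ times. A density $g$ is \emph{faithful} to $f$ if, for every $\lambda\in\R$, every word displayed by $g_\lambda$ is displayed by $f_\lambda$.
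\end{definition}

\noindent Flat tops and modes at the boundary are thus counted once each. If $g$ is faithful to $f$, then $M(g_\lambda)\leq M(f_\lambda)$ for all $\lambda$. Faithfulness is stronger than that inequality. For instance, if $f_X$ is non-increasing, so is any faithful estimate of it, which excludes an artificial dip at the boundary.

\ppn Displaying a given word is an \emph{open condition in $L_1$}. Indeed, if $f_\lambda$ displays $\omega$, its averages over small disjoint intervals around the $y_i$ alternate according to $\omega$. The same then holds for $g_\lambda$ when $\|g-f\|_1$ is small. In each interval, $g_\lambda$ has Lebesgue points at which it is at least, and at most, its average.

\ppn The cost of faithfulness will be expressed through the following quantity. For a density $q$, let $m(q)\leq\infty$ be the least number of intervals into which $\R$ can be cut so that, in the interior of each of them, either $q$ vanishes or $\log q$ is finite and concave or convex. If $X$ is Gamma, Weibull, log-normal or generalised $F$, then $m(f)=1$. This covers the seven test densities of \cite{GW16}. Let $\Ps$ be the set of \emph{polygonal} densities $e^\ell$, where $\ell$ is continuous and piecewise affine with finitely many knots.

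\begin{lemma}\label{lem:polygon}
A density $q$ with $m(q)=m<\infty$ is an $L_1$-limit of densities $q_j\in\Ps$ with $m(q_j)\leq2m+1$.
\end{lemma}
\begin{proof}
In the interior of each interval on which $q>0$, take a compact interval carrying almost all of its mass, and interpolate $\log q$ linearly on a fine mesh. This preserves concavity or convexity. In each of the at most $m-1$ gaps, use the maximum of the two lines of slopes $-K$ and $K$ issued from its left and right ends. Use slopes $K$ and $-K$ on the two outer half-lines. The added mass is $O(1/K)$. Let $K\to\infty$ and normalise.
\end{proof}

\subsection{Naive corrections}\label{subsec:naive}

Capital letters denote the measures associated with densities, and $F_n$ is the empirical measure of the $Y_k$'s. For finite measures, and for $\alpha\in(0,1)$, put
\begin{equation}\label{eqn:d}
d(F,G)=\sup_{J\text{ interval}}\big|\sqrt{F(J)}-\sqrt{G(J)}\big|,\qquad \eps=2\sqrt{\frac{\log(32n^2/\alpha)}{n}}.
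\end{equation}
The relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{Boucheron05} state that each of $\sup_J(F-F_n)(J)/\sqrt{F(J)}$ and $\sup_J(F_n-F)(J)/\sqrt{F_n(J)}$ exceeds $t$ with probability at most $4s_{2n}e^{-nt^2/4}$. Here $s_{2n}\leq4n^2$ is the number of subsets that intervals can pick out of $2n$ points. It follows that, for every $f$,
\begin{equation}\label{eqn:event}
\P\{d(F_n,F)\leq\eps\}\geq1-\alpha.
\end{equation}
It is assumed in Sections \ref{sec:est}--\ref{sec:rates} that $\eps\leq1/2$, that is, $n\geq16\log(32n^2/\alpha)$. For $\alpha=0.05$, this holds when $n\geq300$.

\ppn On one scale, (\ref{eqn:event}) suggests an obvious procedure: take a density with the fewest modes among those with $d(F_n,G)\leq\eps$. This gives no protection on other scales. For example, a unimodal step function $g$ with $j$ upward jumps between positive levels has $M(g_\lambda)\geq j+1$ for every $\lambda>0$. Correcting the scales in turn is no solution either, as there is a continuum of them and each correction may undo the previous ones.

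\subsection{The corrected estimator}\label{subsec:def}

Let $\tilde f$ be any pilot estimate of $f$ which is a density. It may be computed from the same sample.

\ppn {\it Step 1: polygonal approximation.} Choose $q=e^\ell\in\Ps$ which minimises, up to $\eps$,
\begin{equation}\label{eqn:step1}
3\|q-\tilde f\|_1+130\,\eps\sqrt{m(q)}.
\end{equation}
For definiteness, take the first such $q$ in a fixed sequence which is dense in each set $\{q\in\Ps:m(q)\leq m\}$.

\ppn {\it Step 2: gates.} For a continuous piecewise affine $v$, let $\TV(v')$ be the sum of the absolute jumps of its slope, and put $S=\TV(\ell')>0$. Take $A<B$ such that $(A,B)$ contains the data and the knots of $\ell$, and such that $Q((-\infty,A])$ and $Q([B,\infty))$ are at most $2\eps^2$. Take a finite grid $\Gamma\subset[A,B]$ of mesh at most $e^{-S(B-A)}/(2S)$, which contains $A$, $B$, the knots of $\ell$ and a sample median. The intervals between consecutive grid points are called \emph{cells}. For an affine function $L$, an interval $J$ is called
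\[
\text{\emph{heavy} if }\ \sqrt{F_n(J)}>\Big(\int_Je^L\Big)^{1/2}+\eps,\qquad\text{\emph{light} if }\ \sqrt{F_n(J)}<\Big(\int_Je^L\Big)^{1/2}-\eps.
\]
For $y\in\Gamma$ define, with $L$ ranging over affine functions and $A\leq s<y<t\leq B$,
\begin{align}
a(y)&=\sup\{L(y):\ L<\ell\text{ on }[s,t],\text{ and both }[s,y]\text{ and }[y,t]\text{ are heavy for }L\},\label{eqn:a}\\
b(y)&=\inf\{L(y):\ L>\ell\text{ on }[s,t],\text{ and both }[s,y]\text{ and }[y,t]\text{ are light for }L\}.\label{eqn:b}
\end{align}
As usual $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$, which are the values at $A$ and $B$. Clearly $a\leq\ell\leq b$ on $\Gamma$. Evidence is required on both sides of $y$ because any other line through $(y,L(y))$, whatever its slope, lies below $L$ on one side and above $L$ on the other. In this way one gate serves all scales.

\ppn {\it Step 3: passing through the gates.} Let $\Vs$ be the set of continuous piecewise affine functions $v$ on $\R$ with knots in $\Gamma$, such that
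\begin{equation}\label{eqn:V}
a\leq v\leq b\ \text{ on }\Gamma,\qquad\int_{-\infty}^Ae^v\leq2\eps^2,\qquad\int_B^\infty e^v\leq2\eps^2.
\end{equation}
Among the minimisers of $\TV(v')$ over $\Vs$, let $v$ minimise $\sum_{y\in\Gamma}\{v(y)-\ell(y)\}^2$. The corrected estimator is
\begin{equation}\label{eqn:fhat}
\hat f=\frac{g}{\int g}\quad\text{with }g=e^v,\qquad\qquad\hat f_X(x)=\frac{\hat f(\log x)}{x}.
\end{equation}

\ppn Step 3 consists of two finite-dimensional convex programs, and their minima are attained. To see this, note that $\ell\in\Vs$, and consider any $w\in\Vs$ with $\TV(w')\leq S$. Its first slope is positive and its last slope is negative, so all its slopes lie in $[-S,S]$. The left tail constraint then gives $e^{w(A)}\leq2\eps^2S$. At the sample median $a$ is finite, since a very negative constant $L$ qualifies in (\ref{eqn:a}) with $[s,t]=[A,B]$. Thus these $w$ form a bounded set, which is closed by Fatou's lemma. The bound on $w(A)$ and the choice of the mesh also show that
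\begin{equation}\label{eqn:cell}
G(J)\leq\eps^2\quad\text{and}\quad Q(J)\leq\eps^2\qquad\text{for every cell }J.
\end{equation}

\section{Finite-sample properties}\label{sec:prop}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $n\geq16\log(32n^2/\alpha)$. For every density $f$ and every pilot $\tilde f$, the following hold on the event $\{d(F_n,F)\leq\eps\}$, hence with probability at least $1-\alpha$:
\begin{itemize}\itemsep0em
\item[(i)] $\hat f$ is faithful to $f$; in particular $M(\hat f_\lambda)\leq M(f_\lambda)$ for all $\lambda\in\R$ simultaneously;
\item[(ii)] with the infimum taken over all densities $p$,
\begin{equation}\label{eqn:main}
\|\hat f-f\|_1\leq6\|\tilde f-f\|_1+\inf_p\Big\{3\|p-f\|_1+230\,\eps\sqrt{m(p)}\Big\}.
\end{equation}
\end{itemize}
\end{theorem}

\noindent The rest of this section is the proof, which is deterministic. Until its last paragraph, $q=e^\ell$ is an arbitrary element of $\Ps$, $m=m(q)$, the function $v$ is the output of Steps 2 and 3, and $f$ is any density with $d(F_n,F)\leq\eps$.

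\subsection{Contacts}\label{subsec:contact}

A \emph{segment} is a maximal closed interval on which $v$ is affine, and the finite endpoints of segments are the \emph{knots} of $v$. There are at least two segments. A \emph{max-segment} is one whose slope exceeds that of each adjacent segment, and \emph{min-segments} are defined likewise. Both kinds are called \emph{extremal}. The two unbounded segments are extremal, and max- and min-segments alternate along the line. A grid point $y$ is a \emph{lower contact} if $v(y)=a(y)$, and an \emph{upper contact} if $v(y)=b(y)$. In addition, $A$ or $B$ is declared an upper contact if the corresponding tail constraint in (\ref{eqn:V}) is an equality.

\begin{lemma}\label{lem:contact}
Neither $A$ nor $B$ is a knot of $v$. Each max-segment contains an upper contact and, strictly to its right, a lower contact. Each min-segment contains a lower contact and, strictly to its right, an upper contact.
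\end{lemma}
\begin{proof}
First let $I$ be an extremal segment such that each of its finite endpoints is adjacent to a cell outside $I$. By the reflection $y\mapsto-y$, it may be assumed to be a max-segment. Suppose that it does not contain the required pair. Then there is $c\in I$ such that all lower contacts in $I$ are at most $c$, and all upper contacts in $I$ are at least $c$. For small $\delta>0$, add $\delta(c-y)$ to $v$ on $I$, interpolate linearly on the adjacent cells, and leave $v$ unchanged elsewhere.

The new function respects the gates, and any tail constraint which was strict. If $I\supset[B,\infty)$ and the right tail constraint is an equality, then $c\leq B$ and that tail is lowered. If $I\supset(-\infty,A]$ and the left tail constraint is an equality, then $I$ has no lower contact. One may then take $c<A-1/\sigma$, where $\sigma>0$ is the slope on $I$. The derivative of the tail mass at $\delta=0$ is $2\eps^2(c-A+1/\sigma)<0$. In all cases, the new function is in $\Vs$.

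The slope on $I$ decreases by $\delta$. Since $c\in I$, the slope on an adjacent cell increases, by some $\eta\geq0$ with $\eta=O(\delta)$. The absolute jump between that cell and $I$ decreases by $\delta+\eta$, and the one at the other end of the cell increases by at most $\eta$. So $\TV(v')$ decreases strictly, a contradiction.

If $A$ were a knot, this would apply to the segment $(-\infty,A]$, which contains only one grid point. Hence $A$ is not a knot, and similarly for $B$. It follows that the argument applies to all extremal segments.
\end{proof}

\subsection{Faithfulness}\label{subsec:faith}

Fix $\lambda$ and write
\[
u(y)=v(y)-\lambda y,\qquad w(y)=\ell(y)-\lambda y,\qquad\varphi(y)=\log f(y)-\lambda y\in[-\infty,\infty).
\]
Suppose that $\hat f_\lambda$, or equivalently $u$, displays $(\omega_1,\ldots,\omega_k)$. Then there are $z_1<\dots<z_k$ with $\omega_i\{v'(z_i)-\lambda\}>0$. Consider the maximal run of consecutive segments around $z_i$ on which $\omega_i(v'-\lambda)>0$. A segment of this run with the largest value of $\omega_iv'$ is extremal. By Lemma \ref{lem:contact} it contains contacts $c_i<c_i'$, which are (upper, lower) if $\omega_i=+$ and (lower, upper) if $\omega_i=-$. Moreover $\omega_i\{u(c_i')-u(c_i)\}>0$ and $c_i'\leq c_{i+1}$.

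\ppn The contacts $c_i'$ and $c_{i+1}$ are of the same type. For $0<i<k$, let $p_i$ be the one at which $\omega_iu$ is larger, and put $p_0=c_1$ and $p_k=c_k'$. Then $p_0<\dots<p_k$ and $\omega_i\{u(p_i)-u(p_{i-1})\}>0$. The high points of this zigzag are lower contacts, and its low points are upper contacts. Fix $\eta>0$ with
\begin{equation}\label{eqn:eta}
2\eta<\min_i|u(p_i)-u(p_{i-1})|.
\end{equation}

\ppn Let $p_i$ be a high point. As $v(p_i)=a(p_i)$, some $L,s,t$ qualify in (\ref{eqn:a}) with $L(p_i)>v(p_i)-\eta$. The line $L_i(y)=\lambda y+u(p_i)-\eta$ lies below $L$ at $p_i$. Hence it lies below $L$ on one of $[s,p_i]$ and $[p_i,t]$, which will be called $J_i$. On $J_i$ one has $L_i<\ell$, and
\[
\sqrt{F(J_i)}\geq\sqrt{F_n(J_i)}-\eps>\Big(\int_{J_i}e^{L_i}\Big)^{1/2}.
\]
Therefore
\begin{equation}\label{eqn:high}
w>u(p_i)-\eta\ \text{ on }J_i,\qquad\varphi(x_i)>u(p_i)-\eta\ \text{ at some Lebesgue point }x_i\in J_i.
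\end{equation}
If $p_i\notin\{A,B\}$ is a low point, (\ref{eqn:b}) gives in the same way an interval $J_i\subset[A,B]$ containing $p_i$, with
\begin{equation}\label{eqn:low}
w<u(p_i)+\eta\ \text{ on }J_i,\qquad\varphi(x_i)<u(p_i)+\eta\ \text{ at some Lebesgue point }x_i\in J_i.
\end{equation}
By (\ref{eqn:eta}), the ranges of $w$ on $J_{i-1}$ and on $J_i$ are disjoint. So these two intervals are disjoint. Since they contain $p_{i-1}<p_i$, it follows that $x_{i-1}<x_i$.

\ppn It remains to treat the cases $p_0=A$ and $p_k=B$. If $p_0=A$, the first segment has slope larger than $\lambda$, and
\[
\int_{-\infty}^Ae^v=2\eps^2>\eps^2\geq F((-\infty,A]),
\]
as there are no data in $(-\infty,A]$. Hence there is a Lebesgue point $x_0<A\leq x_1$ with $\varphi(x_0)<u(x_0)<u(p_0)$. The case $p_k=B$ is symmetric. Now (\ref{eqn:eta})--(\ref{eqn:low}) show that $f_\lambda$ displays $\omega$ at the points $x_0<\dots<x_k$. This proves (i).

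\subsection{Cost of the correction}\label{subsec:cost}

Staying between the gates is not enough for (ii), because a function which follows a gate along a whole concave stretch accumulates too much bias. The second minimisation in Step 3 prevents this.

\begin{lemma}\label{lem:pieces}
Up to finitely many points, $\{v\neq\ell\}\cap[A,B]$ is a disjoint union of at most $75m$ open intervals, on each of which $v$ is affine and $v-\ell$ has constant sign.
\end{lemma}
\begin{proof}
Fix $m-1$ \emph{cut points} between which $\ell$ is concave or convex.

{\it (a) There are at most $2m+2$ extremal segments.} A bounded max-segment contains contacts $c<c'$ with $\ell(c)\leq v(c)$ and $\ell(c')\geq v(c')$. So $\ell'\geq v'$ on a subset of it of positive measure. Likewise $\ell'\leq v'$ on a subset of positive measure of each bounded min-segment. Pick one such point, not a cut point, in each bounded extremal segment. The values of $\ell'$ at these points go strictly up and down in turn, so no three consecutive points lie in an interval where $\ell'$ is monotone. Hence there are at most $2m$ of them.

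{\it (b) At concave knots of $v$ one has $v\leq\ell$, and at convex knots $v\geq\ell$.} Suppose that $v(y)>\ell(y)$ at a concave knot. Lower $v$ slightly at this grid point alone. The result is in $\Vs$, and is closer to $\ell$. If the slopes on the two adjacent cells change by $\eta_1$ and $\eta_2$ in absolute value, the absolute jump at $y$ decreases by $\eta_1+\eta_2$, while the neighbouring ones increase by at most $\eta_1$ and $\eta_2$. So $\TV(v')$ does not increase, which contradicts the choice of $v$. Convex knots are symmetric.

{\it (c) Blocks.} Set aside the extremal segments and those which contain a cut point, at most $4m$ in all. The others form at most $4m$ bounded blocks of consecutive segments. On a block $K$, the function $\ell$ is concave or convex. All knots of $v$ in $K$, including its endpoints, are of the same type. Assume that they are concave, the other case being symmetric. By (b), $v\leq\ell$ at these knots.

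Suppose that $\ell$ is concave on $K$, so that $v\leq\ell$ on $K$. Let $L_1$ and $L_2$ be the affine functions which agree with $v$ on the first and last segments of $K$. Replace $v$ on $K$ by the linear interpolant on $\Gamma$ of $\min(\ell,L_1,L_2)$. The new function lies between $v$ and $\ell$, is concave on $K$, and equals $v$ on the first and last segments. So it is in $\Vs$ and its slope has the same total variation. By the second minimisation, it must equal $v$. At grid points of $K$ outside those two segments, $v<\min(L_1,L_2)$, hence $v=\ell$. Thus $v=\ell$ on $K$ outside two segments and two cells.

Suppose now that $\ell$ is convex on $K$. Then $v-\ell$ is concave on $K$, with a strict kink at each interior knot of $v$. The set $Z=\{y\in K:v(y)\geq\ell(y)\}$ is an interval, and $v-\ell$ vanishes at the knots in $Z$. So $Z$ contains at most two knots, and meets at most three segments of $K$. If two adjacent segments of $K$ both missed $Z$, their common knot could be raised slightly, keeping $v$ affine on both and their outer endpoints fixed. The function would remain below $\ell$ there and come closer to it. The three knots involved would remain concave, so $\TV(v')$ would not change. This is impossible, hence $K$ has at most five segments.

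{\it (d) Conclusion.} Outside at most $4m+5\cdot4m=24m$ intervals on which $v$ is affine, $v=\ell$. Splitting at the cut points gives at most $25m$ intervals on which $v-\ell$ is concave or convex. In each of them, $\{v\neq\ell\}$ consists of at most three intervals of constant sign.
\end{proof}

\begin{lemma}\label{lem:cover}
For any interval $J_0\subset\R$, the set $\{v\neq\ell\}\cap[A,B]\cap J_0$ is, up to finitely many points, a disjoint union of at most $225m$ intervals $J$ with $\int_J|g-q|\leq\eps^2$, and of at most $150m$ intervals $J$ satisfying one of
\begin{equation}\label{eqn:types}
g<q\text{ on }J\ \text{ and }\ \sqrt{F_n(J)}\leq\sqrt{G(J)}+\eps;\qquad\quad g>q\text{ on }J\ \text{ and }\ \sqrt{G(J)}\leq\sqrt{F_n(J)}+\eps.
\end{equation}
\end{lemma}
\begin{proof}
Let $K$ be the intersection of $J_0$ with an interval of Lemma \ref{lem:pieces}, and say $v=L<\ell$ on $K$. If $K$ contains fewer than two grid points, it is covered by two cells. Otherwise let $s<t$ be its first and last grid points. For a grid point $y\in(s,t)$, the intervals $[s,y]$ and $[y,t]$ cannot both be heavy for $L$. Indeed, $L+\eta$ would then qualify in (\ref{eqn:a}) for small $\eta>0$, which gives $a(y)>v(y)$.

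Let $y$ be the last grid point in $[s,t)$ such that $y=s$ or $[s,y]$ is not heavy, and let $y'$ be the next grid point. Then $y'=t$ or $[y',t]$ is not heavy. So $K$ consists of at most two intervals of the first kind in (\ref{eqn:types}), and of parts of at most three cells. On each of the latter $\int|g-q|\leq\eps^2$, by (\ref{eqn:cell}). If $v>\ell$ on $K$, use (\ref{eqn:b}) instead.
\end{proof}

\ppn Apply Lemma \ref{lem:cover} with $J_0=\R$. For an interval of the first kind in (\ref{eqn:types}), $\sqrt{F(J)}\leq\sqrt{G(J)}+2\eps$, hence $F(J)-G(J)\leq4\eps\sqrt{F(J)}$. For one of the second kind, $G(J)-F(J)\leq4\eps\sqrt{F(J)}+4\eps^2$. In both cases
\[
\int_J|g-q|\leq\int_J|f-q|+4\eps\sqrt{F(J)}+4\eps^2.
\]
The two tails outside $[A,B]$ contribute at most $8\eps^2$. By the Cauchy--Schwarz inequality,
\[
\|g-q\|_1\leq\|f-q\|_1+4\eps\sqrt{150m}+(825m+8)\eps^2\leq\|f-q\|_1+49\eps\sqrt m+833m\eps^2.
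\]
Since $\|\hat f-g\|_1=|1-\int g|\leq\|g-q\|_1$, this gives $\|\hat f-f\|_1\leq3\|f-q\|_1+98\eps\sqrt m+1666m\eps^2$. If $\eps\sqrt m\leq1/65$, it follows that
\begin{equation}\label{eqn:direct}
\|\hat f-f\|_1\leq3\|q-f\|_1+130\,\eps\sqrt{m(q)}.
\end{equation}
Otherwise (\ref{eqn:direct}) is trivial, as its left side is at most 2.

\ppn Finally, let $q$ be chosen by Step 1. By (\ref{eqn:direct}), (\ref{eqn:step1}) and Lemma \ref{lem:polygon}, for every density $p$,
\[
\|\hat f-f\|_1\leq3\|\tilde f-f\|_1+3\|p-\tilde f\|_1+130\,\eps\sqrt{3m(p)}+\eps.
\]
The triangle inequality yields (\ref{eqn:main}), and Theorem \ref{thm:main} is proved. \qed

\section{Smoothness, accuracy and oversmoothing}\label{sec:rates}

\subsection{Shape of the estimate}

Faithfulness on a continuum of scales transfers shape properties from $f$ to $\hat f$ without their being specified. If $v$ has a convex knot, then $\hat f_\lambda$ displays $(-,+)$ for $\lambda$ between the two slopes. So, on the event (\ref{eqn:event}), $\hat f$ is log-concave whenever $f$ is. More generally, if $\log f$ is locally absolutely continuous, $v'-\lambda$ has no more sign changes than $(\log f)'-\lambda$. Integrating over $\lambda$, the total variation of $(\log\hat f)'$ is at most that of $(\log f)'$.

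\ppn The corners of $v$ are immaterial. Convolving $v$ with a smooth probability kernel whose support is shorter than every segment changes no displayed word, and can be done with an arbitrarily small change of $\hat f$.

\begin{corollary}\label{cor:cons}
Take $\alpha=n^{-2}$, and let $f$ be any density for which $\|\tilde f-f\|_1\to0$ almost surely. Then, almost surely, $\|\hat f-f\|_1\to0$ and $M(\hat f_\lambda)\to M(f_\lambda)\in\{1,2,\ldots,\infty\}$ for every $\lambda\in\R$.
\end{corollary}
\begin{proof}
By the Borel--Cantelli lemma, (i) and (ii) hold for all large $n$. Step densities are dense in the set of densities and have finite $m$, so the right side of (\ref{eqn:main}) tends to 0. As displaying a word is an open condition, $\liminf M(\hat f_\lambda)\geq M(f_\lambda)$. The reverse inequality follows from (i).
\end{proof}

\noindent A kernel pilot with bandwidth $h\to0$ and $nh\to\infty$ satisfies the assumption for all $f$ \citep{Devroye83}.

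\subsection{Rates of convergence}

Let $\alpha$ be fixed. If $m(f)<\infty$, the choice $p=f$ in (\ref{eqn:main}) shows that the correction preserves any $L_1$-rate of the pilot down to $\sqrt{\log n/n}$. This applies, in particular, to the normalised local likelihood estimators of \cite{GW16}.

\ppn Densities with infinitely many inflections are covered too. For $\beta,C_0,\gamma>0$, put $k=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,C_0,\gamma)$ be the class of densities $f$ such that, on each $[j,j+1]$ with $j\in\mathbb Z$, both $f$ and the $(\beta-k)$-H\"older constant of $f^{(k)}$ are at most $C_0e^{-\gamma|j|}$. On the original scale, this allows for a pole at 0 and a Pareto tail.

\begin{corollary}\label{cor:holder}
Uniformly over $\mathcal H(\beta,C_0,\gamma)$, the infimum in (\ref{eqn:main}) is $O((\log n/n)^{\beta/(2\beta+1)})$. Moreover, for each integer $r\geq0$ there is a pilot, not depending on $\beta$, $C_0$ or $\gamma$, for which $\|\hat f-f\|_1$ is of this order on the event (\ref{eqn:event}), for every $\beta\leq r+1$.
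\end{corollary}

\noindent Up to the logarithm, this is the classical minimax rate for smoothness $\beta$.

\begin{proof}
For $D\geq1$, cut $[j,j+1]$ into $D_j=\lfloor De^{-\gamma|j|/(2\beta)}\rfloor$ equal parts and approximate $f$ by a Taylor polynomial of degree $k$ on each part. Approximate it by 0 if $D_j=0$. The error on $[j,j+1]$ is $O(e^{-\gamma|j|}(D_j+1)^{-\beta})=O(e^{-\gamma|j|/2}D^{-\beta})$. For large $D$, taking the positive part and normalising gives a piecewise polynomial density $p$ with $O(D)$ pieces and $\|p-f\|_1=O(D^{-\beta})$. Where a polynomial $\pi$ is positive, $(\log\pi)''$ has the sign of the polynomial $\pi\pi''-\pi'^2$. So $m(p)=O(D)$. Take $D$ of order $\eps^{-2/(2\beta+1)}$.

The pilot is a minimum distance estimator of a standard type \citep{Yatracos85,Chan14}; see \cite{Compton26} for recent developments. Let $\|\mu\|_{(j)}$ be the supremum of $\sum_{i\leq j}|\mu(J_i)|$ over disjoint intervals. On the event (\ref{eqn:event}), $\|F_n-F\|_{(j)}\leq2\eps\sqrt j$ by the Cauchy--Schwarz inequality. Hence
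\[
U(p):=\sup_{j\geq1}\big\{\|P-F_n\|_{(j)}-2\eps\sqrt j\big\}\leq\|p-f\|_1.
\]
For a density $p$ made of $N$ polynomial pieces of degree at most $r$, put $W(p)=U(p)+4\eps\sqrt{(r+1)N}$. If $p^*$ has $N^*$ such pieces, $\R$ splits into at most $j=(r+1)(N+N^*)$ intervals on which $p-p^*$ does not change sign. So $\|p-p^*\|_1=\|P-P^*\|_{(j)}\leq W(p)+W(p^*)$. If $\tilde f$ minimises $W$ up to $\eps$, then $\|\tilde f-f\|_1\leq3\|p-f\|_1+9\eps\sqrt{(r+1)N}$. Apply this to the density $p$ constructed above.
\end{proof}

\subsection{Retaining the significant features}

An $L_1$-bound does not protect a narrow bump of small mass. When the number of inflections is bounded, a variant of Step 1 does. Fix an integer $m_0\geq1$. If there are densities $q\in\Ps$ with $m(q)\leq2m_0+1$ and $d(Q,F_n)<2\eps$, choose among them one which minimises $\|q-\tilde f\|_1$ up to $\eps$. Otherwise use Step 1 as before.

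\begin{theorem}\label{thm:band}
For this variant, on the event (\ref{eqn:event}), $\hat f$ is faithful to $f$ whatever $f$ is. If in addition $m(f)\leq m_0$, then
\[
\|\hat f-f\|_1\leq6\|\tilde f-f\|_1+230\,\eps\sqrt{m_0}\qquad\text{and}\qquad d(\hat F,F)\leq400\,\eps\sqrt{m_0}.
\]
In that case, simultaneously for all $\lambda\in\R$, and with $p$ ranging over densities,
\[
\min\{M(p_\lambda):d(P,F)\leq400\,\eps\sqrt{m_0}\}\ \leq\ M(\hat f_\lambda)\ \leq\ M(f_\lambda).
\]
\end{theorem}
\begin{proof}
Faithfulness was proved for every $q\in\Ps$. Let $m(f)\leq m_0$. By Lemma \ref{lem:polygon} and the inequality $d(Q,F)^2\leq\|q-f\|_1$, there are eligible densities arbitrarily close to $f$. Hence the chosen one satisfies $\|q-f\|_1\leq2\|\tilde f-f\|_1+\eps$ and $m=m(q)\leq3m_0$. The first bound follows from (\ref{eqn:direct}).

For an interval $J$ satisfying (\ref{eqn:types}), $|\sqrt{G(J)}-\sqrt{Q(J)}|\leq3\eps$, so that $\int_J|g-q|\leq6\eps\sqrt{Q(J)}+9\eps^2$. By Lemma \ref{lem:cover}, for every interval $J_0$,
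\[
|G(J_0)-Q(J_0)|\leq6\eps\sqrt{150m\,Q(J_0)}+1583m\eps^2.
\]
For non-negative numbers, $|x-y|\leq s\sqrt y+t$ implies $|\sqrt x-\sqrt y|\leq s+\sqrt t$. Thus $d(G,Q)\leq114\eps\sqrt m$. Also $d(\hat F,G)\leq|1-\sqrt{G(\R)}|\leq d(G,Q)$, and $d(Q,F)\leq3\eps$. Adding these gives the second bound. The last claim follows, since $\hat f$ is then one of the densities $p$.
\end{proof}

\section{Beyond the Box--Cox transformations}\label{sec:beyond}

The logarithm played no role in Section \ref{sec:prop}. If $Y=T(X)$ for any increasing diffeomorphism $T:(0,\infty)\to\R$, such as the probex transformation of \cite{GW16}, Theorem \ref{thm:main} holds for the family $(e^{\lambda T}-1)/\lambda$. It is natural to ask whether families with more parameters can be handled as well.

\ppn For a polynomial $R$, let $T_R(x)=\int_0^{\log x}e^{R(y)}\,dy$. The density of $T_R(X)$ rises and falls as $fe^{-R}$ does. Up to affine maps, degree at most one gives the Box--Cox family. Degree two adds, among others, the log-normal distribution functions. Call an estimator \emph{$(k,\alpha)$-honest} if, for every positive $C^\infty$ density $f$,
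\[
\P_f\big\{M(\hat fe^{-R})\leq M(fe^{-R})\text{ for all }R\text{ of degree at most }k\big\}\geq1-\alpha.
\]
Estimator (\ref{eqn:fhat}) is $(1,\alpha)$-honest. In this section, $\hat f$ denotes an arbitrary estimator whose values are densities. When $X$ is Exponential with rate $\theta$, the density of $\log X$ and its logarithmic derivative are
\[
f^\theta(y)=\theta\exp(y-\theta e^y),\qquad\sigma_\theta(y)=1-\theta e^y.
\]

\begin{theorem}\label{thm:lower}
(a) Let $\alpha<1/2$. There are $c>0$ and $n_0$, depending only on $\alpha$, such that for $n\geq n_0$ every $(2,\alpha)$-honest estimator satisfies
\[
\P_{f^1}\big\{\|\hat f-f^1\|_1\geq cn^{-2/7}\big\}\geq(1-2\alpha)/2.
\]
(b) There is an absolute constant $c_0>0$ with the following property. For any sequence of estimators, for all but countably many $\theta\in[1,2]$ and for every $n$, it holds $\P_{f^\theta}$-almost surely that either $\|\hat f-f^\theta\|_1\geq c_0$, or $M(\hat fe^{-R})>M(f^\theta e^{-R})$ for some $R$ of degree at most three. In particular, for $\alpha<1$, no sequence of $(3,\alpha)$-honest estimators is $L_1$-consistent at all Exponential densities.
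\end{theorem}

\noindent Part (a) is a bound at one fixed analytic density, and it is slower than the rate $n^{-1/3}$ of a histogram. The reason is geometric. With one parameter, a small error in the slope of the log-density creates a bump only at an extremum of that slope. With two, every point is an extremum on some scale, so the estimator must be biased everywhere. With three, it must be biased in both directions at once.

\begin{lemma}\label{lem:rigid}
Let $\Rs$ be a bounded set of polynomials of degree at most three, and let $c_1>0$. There is $c_0>0$ such that the following hold for all $\theta\in[1,2]$ and all densities $g$ with $\|g-f^\theta\|_1<c_0$.
\begin{itemize}\itemsep0em
\item[(i)] Let $R\in\Rs$ and $M(ge^{-R})=1$. If $\sigma_\theta-R'\leq-c_1$ on $[-2,-1]$, then $ge^{-R}$ is non-increasing on $[0,1]$. If $\sigma_\theta-R'\geq c_1$ on $[2,3]$, it is non-decreasing on $[0,1]$.
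\item[(ii)] Suppose that for each $t\in[0,1]$ there is $R_t\in\Rs$ with $R_t'(t)=\sigma_\theta(t)$, such that $ge^{-R_t}$ is non-increasing on $[0,1]$. Then so is $g/f^\theta$. The same holds with `non-decreasing'.
\end{itemize}
\end{lemma}
\begin{proof}
(i) In the first case, the integral of $f^\theta e^{-R}$ over $[-2,-3/2]$ exceeds that over $[-3/2,-1]$ by an amount bounded away from zero. For small $c_0$, therefore, $ge^{-R}$ has a fall in $[-2,-1]$. A rise in $[0,1]$ would make it display $(-,+)$. The second case is symmetric.

(ii) Put $\rho=g/f^\theta$. For Lebesgue points $t<t'$ in $[0,1]$, the assumption and Taylor's formula give $\rho(t')\leq\rho(t)e^{C(t'-t)^2}$, with $C$ depending only on $\Rs$. Multiply these inequalities along partitions made of Lebesgue points, with mesh tending to zero. The other case is the same.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
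All polynomials $R$ below are normalised by $R(0)=0$.

(a) Write $f=f^1$, $\sigma=\sigma_1$ and $\rho=\hat f/f$. For $t\in[0,1]$, let $R_t'$ be the tangent line to $\sigma$ at $t$. Since $e^x-1-x\geq\min(x^2,1)/3$,
\begin{equation}\label{eqn:tangent}
\sigma(y)-R_t'(y)\leq-\min\{(y-t)^2,1\}/3\qquad\text{for all }y\in\R.
\end{equation}
Thus $M(fe^{-R_t})=1$. By honesty, the event $E$ that $M(\hat fe^{-R_t})=1$ for all $t\in[0,1]$ has $\P_f(E)\geq1-\alpha$.

Fix a compactly supported $C^\infty$ function $\psi$ with $\psi'(z)\leq z^2/3-1$ for all $z$. For instance, let $\psi'$ be the sum of a non-positive bump equal to $-1$ on $[-2,2]$ and a distant positive bump with the opposite integral. For small $\delta>0$ put
\[
f^{[t]}(y)\propto f(y)\exp\{\delta^3\psi((y-t)/\delta)\},\qquad R_{t,\delta}(y)=R_t(y)-\delta^2y.
\]
By (\ref{eqn:tangent}), $(\log f^{[t]})'\leq R_{t,\delta}'$ everywhere, so $M(f^{[t]}e^{-R_{t,\delta}})=1$. The function $f^{[t]}/f-1$ is $O(\delta^3)$ on an interval of length $O(\delta)$, and $O(\delta^4)$ elsewhere. So the $\chi^2$-divergence of $f^{[t]}$ from $f$ is $O(\delta^7)$, uniformly in $t$. Let $\eta=(1-2\alpha)/4$ and $\delta=\kappa n^{-1/7}$. By Pinsker's inequality, $\kappa>0$ can be fixed so that the laws of the two samples are within $\eta$ in total variation. Honesty at $f^{[t]}$ then shows that the event $E_t=\{M(\hat fe^{-R_{t,\delta}})=1\}$ has $\P_f(E_t)\geq1-\alpha-\eta$.

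Place $N=\lfloor1/(3\delta)\rfloor$ disjoint open intervals of length $\delta$ in $[1/3,2/3]$, with centres $t_1,\ldots,t_N$. The fraction of the events $E_{t_j}$ which occur has mean at least $1-\alpha-\eta$. So it is at least $\eta$ with probability at least $1-\alpha-2\eta$. This and $E$ occur together with probability at least $(1-2\alpha)/2$.

Suppose that they do. Take $c_0$ from Lemma \ref{lem:rigid}, with $c_1=1/4$ and $\Rs=\{R_{t,\delta}:0\leq t\leq1,\ 0\leq\delta\leq1/4\}$. If $\|\hat f-f\|_1\geq c_0$ there is nothing to prove. Otherwise, $\rho$ is non-increasing on $[0,1]$, and so is $\hat fe^{-R_{t_j,\delta}}$ whenever $E_{t_j}$ occurs. On the $j$th interval,
\[
R_{t_j,\delta}'(y)-\sigma(y)\leq\tfrac e2(y-t_j)^2-\delta^2\leq-\delta^2/2.
\]
Hence $\rho$ is multiplied by at most $e^{-\delta^3/4}$ across that interval. With $\tau=\eta N\delta^3/4$, which is of exact order $\delta^2$, this yields $\sup_{[2/3,1]}\rho\leq e^{-\tau}\inf_{[0,1/3]}\rho$. So either $\rho\geq e^{\tau/2}$ on $[0,1/3]$, or $\rho\leq e^{-\tau/2}$ on $[2/3,1]$. In both cases $\|\hat f-f\|_1\geq cn^{-2/7}$.

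(b) For $t\in[0,1]$ and $z\in\{-3,4\}$, let $R'$ be the quadratic which interpolates $\sigma_\theta$ doubly at $t$ and simply at $z$. These $R$ form a bounded set. The interpolation error is
\[
\sigma_\theta(y)-R'(y)=-\tfrac16\theta e^\xi(y-t)^2(y-z),
\]
for some $\xi$ in the convex hull of $\{y,t,z\}$. So $M(f^\theta e^{-R})=1$. The first condition of Lemma \ref{lem:rigid}(i) holds for $z=-3$, and the second for $z=4$, with $c_1=e^{-3}/6$. Reduce the resulting $c_0$, if necessary, below $\min_{\theta\in[1,2]}\int_0^1f^\theta$.

If neither alternative in (b) holds, the lemma shows that $\hat f/f^\theta$ is both non-increasing and non-decreasing on $[0,1]$. Hence the event $H_\theta$, that $\hat f/f^\theta$ is a positive constant almost everywhere on $[0,1]$, occurs. For given $n$ the events $H_\theta$ are disjoint, so only countably many have positive probability under $f^1$. The laws of the sample under the various $f^\theta$ are equivalent. Thus $\P_{f^\theta}(H_\theta)=0$ outside a countable set of $\theta$. Take the union of these sets over $n$.
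\end{proof}

\ppn The same perturbation explains why Theorem \ref{thm:main} is stated for an integrated loss. Even with one parameter, honesty limits the uniform accuracy to $n^{-3/7}$. This is slower than the pointwise rate $n^{-4/9}$ of local log-quadratic estimation.

\begin{proposition}\label{prop:sup}
There is a positive $C^\infty$ density $f$ with the following property. For each $\alpha<1$ there is $c>0$ such that, for all large $n$, every $(1,\alpha)$-honest estimator satisfies
\[
\P_f\Big\{\sup_{[-2,1]}|\hat f/f-1|\geq cn^{-3/7}\Big\}\geq(1-\alpha)/2.
\]
\end{proposition}
\begin{proof}
Choose $f$ so that $\sigma=(\log f)'$ is decreasing on $(-\infty,-2]$, and $\sigma(y)\leq-1-\min(y^2,1)/3$ for $y\geq-2$, with equality near 0. Let $\delta=\kappa n^{-1/7}$ and $\lambda=-1-\delta^2$. The density proportional to $f(y)\exp\{\delta^3\psi(y/\delta)\}$ has one mode on the scale $\lambda$. As above, for small $\kappa$, $\P_f\{M(\hat f_\lambda)=1\}\geq(1-\alpha)/2$. On this event, unless the supremum exceeds a fixed positive constant, $\hat f_\lambda$ has a fall in $[-2,-1]$ and is therefore non-increasing on $[-\delta,\delta]$. But $\log f_\lambda$ has slope $\delta^2-y^2/3\geq\delta^2/2$ there. So $\hat f/f$ is multiplied by at most $e^{-\delta^3/2}$ across that interval, which gives the claim.
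\end{proof}

\section{Concluding remarks}\label{sec:ccl}

Whether a transformation density estimate is smooth without being oversmoothed has mostly been judged by eye, and on one scale. It has been shown here that the first half of that requirement can be guaranteed in finite samples, for every density and on all power scales together, at a small cost in $L_1$-accuracy. The second half can be guaranteed at the same time when the number of inflections is bounded. It has also been shown that the next two families in the polynomial hierarchy do not allow such a result.

\ppn Some limitations should be kept in mind. Faithfulness concerns the number and the order of rises and falls, not their exact positions. The constants have not been optimised and no numerical study has been carried out, so practical use would require a sharper calibration of $\eps$ and an efficient implementation of Steps 1 and 2. Two theoretical questions are also left open. One is whether the factor $\sqrt{m_0}$ can be removed from the bound on $d(\hat F,F)$ in Theorem \ref{thm:band}. The other is whether some $(2,\alpha)$-honest estimator attains the rate $n^{-2/7}$, up to logarithms, at smooth densities.

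\end{document}
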